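\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SEE}{\mathrm{SEE}}

\title{A Short Regret Proof for Linear Bandits on Polyhedral Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider stochastic linear bandits whose arms form a bounded polyhedron in $\mathbb{R}^N$. Hanawal, Leshem and Saligrama showed that their policy SEE has expected regret $O(N\log^{1+\epsilon}T)$. We give a simpler proof, which never bounds the error of the parameter estimate. The key observation is that the optimal arm has only $N$ rivals, however many vertices there are: the greedy arm can be suboptimal only if one of $N$ fixed points looks at least as good as the optimal arm. A one-sided scalar Chernoff bound then suffices. The same proof covers the risk-averse variant, general polyhedra and the probability $1$ bounds.
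\end{abstract}

\section{Introduction}
In a stochastic linear bandit, a learner repeatedly picks an arm from a subset of $\mathbb{R}^N$ and receives a noisy value of an unknown linear function at that arm. Its regret is the reward lost by not always picking a best arm. On a bounded polyhedron some vertex is a best arm. There may be exponentially many vertices, however, so a bound that pays for each of them is of little use.

Hanawal, Leshem and Saligrama \cite{HLS} introduced a policy, SEE, that alternates between exploring $N$ fixed arms and exploiting a greedy arm. Their main theorem \cite[Theorem 2]{HLS} bounds its expected regret by $O(N\log^{1+\epsilon}T)$. Their proof controls the greedy arm in four stages. It bounds each coordinate of the estimation error from both sides, passes to the sup norm, passes to the estimated rewards of all arms, and finally splits the gap $\Delta$ into two halves.

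We replace these stages by one geometric step. Cut the polyhedron with the hyperplane on which the mean reward is exactly $\Delta$ below the optimum, and enclose the slice in a simplex within that hyperplane. The simplex has $N$ corners, which we call \emph{rivals}. Every segment from the optimal arm to a suboptimal vertex meets the simplex. So if a suboptimal vertex looks as good as the optimal arm, then so does a rival. Mistakes can therefore be bounded as in a bandit with $N+1$ arms whose gaps all equal $\Delta$. Table~\ref{tab} compares this route with earlier ones.

\begin{table}[h]
\centering\small
\begin{tabular}{l|l|l}
\hline
Proof & What is controlled & Tools\\ \hline\hline
Liu and Zhao \cite{LZ} & reward error of every arm & barycentric spanner, two-sided tails\\
Hanawal et al.\ \cite{HLS} & reward error of every arm & two-sided tails, sup norm, H\"older\\
Chaudhuri and Tewari \cite{CT} & reward error of every arm & vector martingale inequality\\
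\textbf{This paper} & \textbf{signs of $N$ numbers} & \textbf{a simplex, a one-sided tail}\\ \hline
\end{tabular}
\caption{Ways of bounding the probability that the greedy arm is suboptimal.}
\label{tab}
\end{table}

\noindent\textbf{Related Work:}
Separating exploration from greedy exploitation in linear bandits goes back at least to \cite{AAS,RT}. Liu and Zhao \cite{LZ}, using the deterministic schedules also studied in \cite{VLZ}, obtained regret $O(Nf(T)\log T)$ for any increasing $f\to\infty$, for a related policy with i.i.d.\ costs. Chaudhuri and Tewari \cite{CT} obtained $O(\log^2T)$ and $O(\log T)$ bounds for phased policies in a partial monitoring model with bounded observations. Cowan and Katehakis \cite{CK} proved almost sure bounds for forced exploration with finitely many arms.

Our ingredients are classical. Comparing one arm with the best arm by a one-sided Chernoff bound is the textbook analysis of explore-then-commit \cite[Chapter 6]{LS}. When the optimum is unique, our slice is its vertex figure \cite[Section 2.1]{Z}. Testing the optimum of a sampled polyhedral program along finitely many directions appears in Shapiro and Homem-de-Mello \cite{SH}. The policy and the split of its regret into two parts are from \cite{HLS}. What we add is the simplex around the slice. Its corners need not be arms, and this is why $N$ comparisons always suffice.

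Section~\ref{sec:form} fixes the model, Section~\ref{sec:main} states the theorem, and Section~\ref{sec:an} derives it from one lemma, proved in Appendix~\ref{app:lem}. Sections~\ref{sec:gen} and~\ref{sec:as} treat general polyhedra and probability $1$ bounds, and Section~\ref{sec:ex} evaluates the constant in examples. The lower bound and the policy PolyLin of \cite{HLS} are separate results and are not treated here.

\section{Problem formulation}\label{sec:form}
Let $\C\subset\mathbb{R}^N$ be a bounded polyhedron and let $\theta\in\mathbb{R}^N$ be unknown. Playing $x_t\in\C$ in round $t$ yields the reward $\theta'x_t+\nu_t$. For some filtration $(\mathcal F_t)$, the arm $x_t$ is $\mathcal F_{t-1}$-measurable, and the noise $\nu_t$ is $\mathcal F_t$-measurable and $R$-sub-Gaussian:
\begin{equation}\label{eq:sg}
\E[e^{\lambda\nu_t}\mid\mathcal F_{t-1}]\le e^{\lambda^2R^2/2}\qquad(\lambda\in\mathbb{R}).
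\end{equation}
The learner does not know $R>0$. Fix an arm $x^*$ maximizing $\theta'x$; it need not be unique. The regret and the expected regret are
\[
\overline R_T=\sum_{t=1}^T\theta'(x^*-x_t),\qquad R_T=\E\,\overline R_T .
\]
We assume that some arm is suboptimal, since otherwise there is no regret. Let $\Delta$ be the smallest positive value of $\theta'(x^*-v)$ over the vertices $v$ of $\C$. Let $R_m$ be any number such that every arm has regret at most $2R_m$, for instance $\max_{x\in\C}|\theta'x|$. Logarithms are to base $2$.

\section{Main results}\label{sec:main}

\subsection{Algorithm}
Let $b_1,\dots,b_N$ be linearly independent arms. In \cite{HLS} the origin is first assumed to be interior to $\C$, and $b_n=z_ne_n$ is the farthest arm on the $n$th positive coordinate axis.

\medskip
\noindent\textbf{Algorithm SEE} \cite{HLS}. Given $\epsilon>0$, run the following cycle for $c=0,1,2,\dots$
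\begin{enumerate}
\item \textbf{Exploration:} Play each $b_n$ for $2c+1$ rounds, which brings its total to $(c+1)^2$. Define $\hat\theta(c)$ by letting $\hat\theta(c)'b_n$ be the average of these $(c+1)^2$ rewards, for each $n$.
\item \textbf{Exploitation:} Choose $x(c)\in\arg\max_{x\in\C}\hat\theta(c)'x$ and play it for $L_c=\lfloor 2^{c^{2/(1+\epsilon)}}\rfloor$ rounds.
\end{enumerate}

The exponent $c^{2/(1+\epsilon)}$ is the one used in the analysis in \cite{HLS}. The description of the policy there has $c^2/(1+\epsilon)$, which must be a misprint (Appendix~\ref{app:st}). That paper also divides by $c^2$ instead of $(c+1)^2$, but positive scaling does not affect the greedy arm.

\subsection{Upper Bound}
We measure length by the Euclidean norm in which the $b_n$ are orthonormal, so $\|\sum_n\alpha_nb_n\|^2=\sum_n\alpha_n^2$. Let $D$ be the diameter of $\C$, and let
\[
H=\{x\in\mathbb{R}^N:\theta'x=\theta'x^*-\Delta\}.
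\]
The slice $\C\cap H$ is bounded and $H$ has dimension $N-1$. We can therefore fix \emph{rivals} $u_1,\dots,u_N\in H$ and a number $d$ such that
\begin{equation}\label{eq:riv}
\C\cap H\subseteq\operatorname{conv}\{u_1,\dots,u_N\},\qquad \|u_k-x^*\|\le d\quad\text{for all }k.
\end{equation}
The value $d=ND$ is always possible. Indeed, take the ball in $H$ of radius $D$ about a point of the slice; a regular simplex circumscribed about it has its corners at distance $(N-1)D$ from that point. The rivals are used only in the analysis.

Write the average regret of the exploration arms as
\[
\frac1N\sum_{n=1}^N\theta'(x^*-b_n)=2\rho R_m,\qquad 0\le\rho\le1 .
\]

\begin{theorem}\label{thm:main}
Assume \eqref{eq:sg} and let $\epsilon>0$. The series
\[
\gamma=\sum_{c\ge0}2^{c^{2/(1+\epsilon)}}\exp\Big(-\frac{(c+1)^2\Delta^2}{2R^2d^2}\Big)
\]
converges, and for every $T\ge1$,
\begin{equation}\label{eq:gen}
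R_T(\SEE)\le 2\rho R_mN\big(2+\log^{(1+\epsilon)/2}T\big)^2+2R_mN\gamma .
\end{equation}
In particular $R_T(\SEE)=O(N\log^{1+\epsilon}T)$ as $T\to\infty$. If $\rho<1$, then for every $T\ge 1$,
\begin{equation}\label{eq:hls}
R_T(\SEE)\le 2R_mN\log^{1+\epsilon}T+4R_mN\gamma_1,
\end{equation}
with $\gamma_1=\gamma/2+2\rho/(1-\rho)$.
\end{theorem}

Inequality \eqref{eq:hls} is \cite[Theorem 2]{HLS}. The proof there charges at most $R_m$ for an exploration round, which corresponds to $\rho\le1/2$. In that case we may take $\gamma_1=2+\gamma/2$ with $d=ND$. This constant depends only on $R$, $\Delta$ and the inputs of the policy.

The condition $\rho<1$ excludes only the case in which every exploration arm has the largest allowed regret, $2R_m$. Appendix~\ref{app:st} settles that case too: \eqref{eq:hls} holds with a suitable constant if $\epsilon>1$, and is false for every constant if $\epsilon\le1$. The bound \eqref{eq:gen} has no exception.

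\subsection{Risk Averse Variant}
The policy SEE2 of \cite{HLS} exploits for $2^c$ rounds in cycle $c$, so it is SEE with $\epsilon=1$. Its $O(N\log^2T)$ bound \cite[Theorem 3]{HLS} is that case of Theorem~\ref{thm:main}.

\section{Regret Analysis}\label{sec:an}
We need one lemma, whose proof is in Appendix~\ref{app:lem}.

\begin{lemma}\label{lem}
The following hold in every cycle $c$.
\begin{itemize}
\item[a.] If $x(c)$ is suboptimal, then $\hat\theta(c)'u_k\ge\hat\theta(c)'x^*$ for some $k\in\{1,\dots,N\}$.
\item[b.] For each $k$, this inequality has probability at most $\exp\big(-(c+1)^2\Delta^2/(2R^2d^2)\big)$.
\end{itemize}
\end{lemma}

\subsection{Regret of SEE}
Put $\tau=\log^{(1+\epsilon)/2}T$.

\medskip
\noindent\textbf{Exploration regret:} Let round $T$ lie in cycle $c$. If $c\ge1$, then $T\ge L_{c-1}+1>2^{(c-1)^{2/(1+\epsilon)}}$. Hence $c+1\le\tau+2$, which is also true for $c=0$. Each $b_n$ has been explored at most $(c+1)^2$ times, so exploration has cost at most $2\rho R_mN(\tau+2)^2$.

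\medskip
\noindent\textbf{Exploitation regret:} All exploitation rounds together cost at most
\begin{equation}\label{eq:W}
W=2R_m\sum_{c\ge0}L_c\,\mathbf 1\{x(c)\text{ is suboptimal}\}.
\end{equation}
By Lemma~\ref{lem} and a union bound over the $N$ rivals, $\E W\le2R_mN\gamma$. The series $\gamma$ converges because $2/(1+\epsilon)<2$.

\medskip
Adding the two costs gives \eqref{eq:gen}. For $\rho<1$, the maximum over $\tau$ of the quadratic $\rho(\tau+2)^2-\tau^2$ is $4\rho/(1-\rho)$, and \eqref{eq:hls} follows. \qed

\section{General Polyhedron}\label{sec:gen}
The proof did not use the position of the origin. Any bounded polyhedron that spans $\mathbb{R}^N$ contains $N$ independent arms, and Theorem~\ref{thm:main} applies with those arms. If $\C$ does not span $\mathbb{R}^N$, we work in its span.

The variant proposed in \cite{HLS} explores an interior point $\bar x$ and the $N$ arms $\bar x+z_ne_n$, and estimates $z_n\theta_n$ by a difference of average rewards. For $y=\sum_n\alpha_nz_ne_n$, the estimate of $\theta'y$ then puts weight $\alpha_n$ on the average at $\bar x+z_ne_n$ and weight $-\sum_n\alpha_n$ on the average at $\bar x$. The same proof applies with the Euclidean norm $\|y\|^2=\sum_n\alpha_n^2+(\sum_n\alpha_n)^2$. It bounds the expected regret by $2R_m(N+1)(\tau+2)^2+2R_mN\gamma$.

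\section{Probability 1 Regret Bounds}\label{sec:as}
The almost sure bounds of \cite[Theorem 5]{HLS} need no further estimate.

\begin{theorem}
Almost surely, $\overline R_T=O(N\log^{1+\epsilon}T)$ for SEE and $\overline R_T=O(N\log^2T)$ for SEE2.
\end{theorem}
\begin{proof}
Section~\ref{sec:an} shows that $\overline R_T\le2\rho R_mN(\tau+2)^2+W$ for all $T$. The variable $W$ in \eqref{eq:W} does not depend on $T$. It has finite mean, so it is almost surely finite.
\end{proof}

\section{Examples}\label{sec:ex}
This section is not needed for the proofs. It shows how the choice of rivals affects $\gamma$.

Suppose that $x^*$ is the unique optimum and lies on exactly $N$ edges. Each edge meets $H$, and $\C$ lies in the cone at $x^*$ spanned by the edges. The $N$ meeting points therefore satisfy \eqref{eq:riv} with $d=D$.

On the cube $[-1,1]^N$ with $b_n=e_n$, the edges have length $2$, so a unique optimum even allows $d=2$. Then $\gamma$ does not depend on $N$. On this cube the exponent in \cite[Lemma 2(c)]{HLS} is smaller than ours by a factor of order $N^2$.

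For other polyhedra, $d=ND$ can give a worse exponent than that lemma, but allowing $2N$ rivals repairs this. Let $b_n=z_ne_n$ and $h=\max_{x\in\C}\|x\|_1$, and let $P$ be the orthogonal projection onto $H$ for our norm. The convex hull of the points $u=\pm he_n$ contains $\C$, so that of the points $Pu$ contains the slice. Moreover
\[
\|Pu-x^*\|^2=\|Pu-Px^*\|^2+\|Px^*-x^*\|^2\le\|u-x^*\|^2+D^2\le 8h^2/\min_nz_n^2 .
\]
This recovers the bound of that lemma up to an absolute factor in the exponent.

\section{Conclusion}
On a bounded polyhedron in $\mathbb{R}^N$, every mistake of the greedy rule is detected by one of $N$ fixed pairwise comparisons. This reduces the regret bounds for SEE, in expectation and almost surely, to the standard comparison of two arms and a count of cycles.

\begin{thebibliography}{10}
\bibitem{HLS} M.~K. Hanawal, A.~Leshem and V.~Saligrama, ``Algorithms for linear bandits on polyhedral sets,'' arXiv:1509.07927, 2015.
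\bibitem{LZ} K.~Liu and Q.~Zhao, ``Adaptive shortest-path routing under unknown and stochastically varying link states,'' arXiv:1201.4906, 2012.
\bibitem{CT} S.~Chaudhuri and A.~Tewari, ``Phased exploration with greedy exploitation in stochastic combinatorial partial monitoring games,'' arXiv:1608.06403, 2016.
\bibitem{AAS} Y.~Abbasi-Yadkori, A.~Antos and C.~Szepesv\'ari, ``Forced-exploration based algorithms for playing in stochastic linear bandits,'' COLT Workshop on On-line Learning with Limited Feedback, 2009.
\bibitem{RT} P.~Rusmevichientong and J.~N. Tsitsiklis, ``Linearly parameterized bandits,'' \emph{Mathematics of Operations Research}, 35(2):395--411, 2010.
\bibitem{VLZ} S.~Vakili, K.~Liu and Q.~Zhao, ``Deterministic sequencing of exploration and exploitation for multi-armed bandit problems,'' arXiv:1106.6104, 2011.
\bibitem{CK} W.~Cowan and M.~N. Katehakis, ``Asymptotic behavior of minimal-exploration allocation policies: almost sure, arbitrarily slow growing regret,'' arXiv:1505.02865, 2015.
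\bibitem{LS} T.~Lattimore and C.~Szepesv\'ari, \emph{Bandit Algorithms}, Cambridge University Press, 2020.
\bibitem{Z} G.~M. Ziegler, \emph{Lectures on Polytopes}, Springer, 1995.
\bibitem{SH} A.~Shapiro and T.~Homem-de-Mello, ``On the rate of convergence of optimal solutions of Monte Carlo approximations of stochastic programs,'' \emph{SIAM Journal on Optimization}, 11(1):70--86, 2000.
\end{thebibliography}

\appendix
\section{Proof of Lemma \ref{lem}}\label{app:lem}
Write $\hat\theta=\hat\theta(c)$ and $m=(c+1)^2$.

\subsection*{Part a:}
The maximizers of $\hat\theta'x$ form a face of $\C$. If $x(c)$ is suboptimal, so is some vertex $v$ of this face. Since $\theta'v\le\theta'x^*-\Delta$, the segment from $x^*$ to $v$ contains a point $y\in\C\cap H$. Since $\hat\theta'v\ge\hat\theta'x^*$, we also have $\hat\theta'y\ge\hat\theta'x^*$. By \eqref{eq:riv}, $y$ is a convex combination of the rivals, so $\hat\theta'u_k\ge\hat\theta'y\ge\hat\theta'x^*$ for some $k$.

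\subsection*{Part b:}
Write $u_k-x^*=\sum_n\alpha_nb_n$. Put $w_t=\alpha_n$ if round $t$ explores $b_n$ in one of the cycles $0,\dots,c$, and $w_t=0$ otherwise. The schedule is fixed in advance, so these weights are not random. By the definition of $\hat\theta$, and because $u_k\in H$,
\[
m\,\hat\theta'(u_k-x^*)=-m\Delta+\sum_tw_t\nu_t,\qquad \sum_tw_t^2\le md^2 .
\]
Take $\lambda=\Delta/(R^2d^2)$. Apply Markov's inequality, and then apply \eqref{eq:sg} one round at a time, starting from the last:
\[
\Pr\Big(\sum_tw_t\nu_t\ge m\Delta\Big)\le e^{-\lambda m\Delta}\,\E\, e^{\lambda\sum_tw_t\nu_t}\le e^{-\lambda m\Delta+\lambda^2R^2md^2/2}=e^{-m\Delta^2/(2R^2d^2)}.
\]
This proves the lemma. \qed

\section{The form of the statement}\label{app:st}
These remarks justify our reading of \cite[Theorem 2]{HLS}. They are not used in the proof of Theorem~\ref{thm:main}. Put $p=2/(1+\epsilon)$.

\paragraph{The exploitation length.}
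Suppose that cycle $c$ exploited for $\lfloor2^{c^2/(1+\epsilon)}\rfloor$ rounds. Take $\C=[-1,1]$, $b_1=1$, $\theta>0$ and independent standard normal noise. The greedy arm is wrong with probability $e^{-(1+o(1))c^2\theta^2/2}$. If $\theta^2<2\ln2/(1+\epsilon)$, the expected regret at the end of cycle $c$ is exponential in $c^2$, while $\log T=O(c^2)$. No polylogarithmic bound would hold.

\paragraph{Dependence on the polyhedron.}
Take $\C=[-1,z]$ with $z>0$, $b_1=z$, $\theta=-1/(1+z)$ and the same noise. Then $\Delta=R=1$, and we may take $R_m=1$, so that $\rho=1/2$. As $z\to0$, each greedy arm is wrong with probability tending to $1/2$. Thus $\liminf_{z\to0}R_T\ge T/2$ for every $T$, and $\gamma_1$ must depend on $\C$.

\paragraph{The case $\rho=1$.}
This case occurs, for example, when $\C=[-1,1]$, $b_1=1$, $\theta=-1$ and $R_m=1$.

If $\epsilon>1$, then $p<1$ and $2^{(c+1)^p}/L_{c-2}\to1$. So there is $c_0=c_0(\epsilon)\ge2$ such that every round $T$ in a cycle $c\ge c_0$ satisfies $T>L_{c-1}+L_{c-2}\ge2^{(c+1)^p}$. Hence $(c+1)^2\le\log^{1+\epsilon}T+c_0^2$ in every cycle. Section~\ref{sec:an} then gives \eqref{eq:hls} with $\gamma_1=(\gamma+c_0^2)/2$, for every $\rho\le1$.

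If $\epsilon\le1$, then $p\ge1$ and consecutive exponents $i^p$ differ by at least $1$, so $\sum_{i<c}L_i\le2^{c^p}$. Let $T$ be the last exploration round of cycle $c$. Then $T\le2^{c^p}+N(c+1)^2$, which gives $\log^{1+\epsilon}T\le c^2+o(1)$ as $c\to\infty$, with an error depending only on $N$, $\epsilon$ and $c$. Exploration alone has cost $2\rho R_mN(c+1)^2$, so \eqref{eq:hls} forces
\[
2\gamma_1\ge\rho(c+1)^2-c^2-o(1).
\]
Thus any valid $\gamma_1$ must grow without bound as $\rho\to1$, and none exists at $\rho=1$.

\end{document}
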